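# How Many Neurons Does It Take to Learn a Finite State Machine with Assemblies?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the NEMO model of the brain, a finite state machine is learned by presenting its transitions to a random network with Hebbian plasticity. Dabagia, Papadimitriou and Vempala state that areas of $n\ge|Q|^2|\Sigma|^2$ neurons suffice. We determine the true requirement for their network, trained in rounds without homeostasis, when caps have size $n^{o(1)}$, a neuron receives $\omega(\log n)$ synapses from a cap, and plasticity is slow but at least inverse polynomial. If the numbers of states and symbols are at most $n^a$ and $n^b$, in either order, with $a\le b$, the threshold for learning every machine is
$$\sqrt{1+a}+\sqrt b=\sqrt2 .$$
A binary alphabet thus needs about $|Q|^{5.83}$ neurons, and $|\Sigma|=|Q|$ needs about $|Q|^8$. We also give a three-state counterexample to the stated bound that allows large caps, any plasticity and any number of rounds.

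A change of architecture removes the obstruction. With one more area, random state and symbol assemblies, and plasticity confined to one fiber, $O(\sqrt M\log^5M)$ neurons learn any machine with $M$ transitions. Each transition is split into two steps and presented once. For designated assemblies and constant time per symbol, this is optimal up to logarithmic factors.

## 1 Introduction

How large a rule can a piece of cortex acquire by watching the rule being followed? The NEMO model (Papadimitriou et al., 2020) makes this a mathematical question. Dabagia, Papadimitriou and Vempala (2024), henceforth DPV, proposed a network in this model that learns a finite state machine (FSM). The assemblies of a state and a symbol fire together and evoke an *arc assembly* in another area. Plasticity then links the arc assembly to the next state. Their Theorem 4 asserts that this works once $n\ge|Q|^2|\Sigma|^2$.

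An area has on the order of $n^2p$ synapses, so one might expect this bound to be very wasteful. We show that it is too small for their network, and that a nearby network needs only about its fourth root.

Arcs that leave the same state share half of their input. A neuron unusually well connected to that state joins many of these arcs, and each firing helps it join more. Because plasticity is multiplicative, the outgoing weights of such a *hub* grow exponentially with the number of its arcs. One hub can then outweigh an entire assembly. We locate the point at which this happens for small caps and slow plasticity (Theorem 1). For three-state machines, no cap size, plasticity or number of rounds moves that point higher (Theorem 2).

Passing the arc assembly through a second random projection removes the correlation, provided that the projections are not plastic. The network then stores almost $n^2$ transitions in a single pass (Theorem 3 and Corollary 4). Up to logarithmic factors, hand-chosen weights do no better (Theorem 5).

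### 1.1 The Neural Model

**Brain areas.** Each area has $n$ neurons. A *fiber* between two areas contains each possible synapse independently with probability $p$, with initial weight $1$.

**The dynamical system.** A neuron's input is the total weight of its synapses from the neurons that fired one step earlier. In an uninhibited area the $k$ neurons of largest input fire, and they form the *cap*. When the two ends of a synapse fire in succession, its weight is multiplied by $1+\beta$. As in DPV's Theorem 4, there is no homeostasis. We break ties by a fixed ordering of the neurons; our lower bounds hold equally for random tie-breaking.

**Machines.** An FSM has states $Q$, including terminal states $q_A$ and $q_R$, an alphabet $\Sigma$ with an end marker $\square$, and a transition function $\delta$. An *arc*, or transition, is a pair $(q,\sigma)$ with $q$ nonterminal. The *in-degree* of a state is the number of arcs that lead to it. Each state has an assembly $S_q$ of $k$ neurons in area $S$, and each symbol has an assembly $I_\sigma$ of $k$ neurons in the input area $I$.

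**The DPV network.** There is one further area $A$, with plastic fibers $I\to A$, $S\to A$ and $A\to S$. Interneurons make $S$ and $A$ alternate, so recurrent synapses play no role. For this network we take the designated assemblies to be disjoint.

**Training.** A *presentation* of $(q,\sigma)$ starts from rest. First $S_q$ and $I_\sigma$ fire, then $A$ fires its cap, and then $S_{\delta(q,\sigma)}$ is made to fire. Training has $T$ *rounds*. Each round presents every arc once, in any order fixed in advance. The machine is *learned* if, with the resulting weights, firing $S_q$ and $I_\sigma$ evokes exactly $S_{\delta(q,\sigma)}$ for every arc. With those weights held fixed, the network then processes every string correctly.

**Standing assumptions.** Throughout, $p\le1/2$, $kp/\ln n\to\infty$ and $k\le n^{1-\Omega(1)}$. Parameters and machines may depend on $n$ but not on the random graph. "W.h.p." means with probability $1-o(1)$.

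### 1.2 Related work

The closest work is DPV, and we know of no later bound on the size of their FSM network. Their proof controls the overlap of each *pair* of arc assemblies. It does not account for a neuron that belongs to many arcs, which is where our examples act. Overlaps of caps with correlated inputs were analyzed by Papadimitriou and Vempala (2019). The growth of hubs resembles monopoly in urn models with feedback (Drinea et al., 2002).

**Automata in neural networks.** For threshold networks with designed weights and a fixed alphabet, Alon et al. (1991) simulated $m$ states with $O(m^{3/4})$ neurons. Horne and Hush (1993) and Indyk (1995) reached $O(\sqrt m)$, with matching lower bounds under restrictions. Theorem 5 adapts the counting method of that literature. Corollary 4 shows that the square-root rate survives, up to logarithms, when the wiring is random and the weights are learned.

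Cotteret et al. (2024) write FSMs into attractor networks by a prescribed weight formula and observe roughly quadratic capacity numerically for sparse codes. They also use intermediate states, for timing rather than load balancing. Rigotti et al. (2010) use randomly connected neurons to combine states with stimuli.

**Associative memory.** A fixed random expansion followed by a plastic readout goes back to Marr (1969). Nearly quadratic capacity for independent sparse patterns goes back to Willshaw et al. (1969). Our construction uses both ideas. The additional work is to handle strongly correlated inputs, arbitrary targets and unbounded multiplicative weights.

## 2 Learning finite state machines with assemblies

### 2.1 The threshold for one arc area

Let $s$ be the smaller, and $\ell$ the larger, of the number of nonterminal states and the number of symbols.

**Theorem 1 (Sharp threshold).** *Consider the DPV network with*
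$$k=n^{o(1)},\qquad n^{-O(1)}\le\beta=o\Big(\sqrt{\tfrac{\ln n}{kp}}\Big),$$
*and fix $0\le a\le b$.*

1. *If $\sqrt{1+a}+\sqrt b<\sqrt2$, then every machine with $s\le n^{a+o(1)}$ and $\ell\le n^{b+o(1)}$ is learned w.h.p. with $T=\big\lceil\frac{12}\beta\sqrt{\ln n/(kp)}\big\rceil$.*
2. *If $\sqrt{1+a}+\sqrt b>\sqrt2$, then there is a machine with $s\le n^a+3$ and $\ell\le n^b$ which, for every choice of $T$, w.h.p. is not learned. Either the states or the symbols may be taken as the larger family.*

Part 1 uses DPV's own training time, so in this regime it recovers their theorem with a corrected size condition. Solving for $n$ gives the critical size $n^*$:
$$\ln n^*=\Big(\sqrt{2\ln\ell}+\sqrt{\ln(s\ell)}\Big)^2 .$$
Its growth ranges from $\ell^{3+2\sqrt2}$ when $s$ is constant to $\ell^8$ when $s=\ell$.

### 2.2 A three-state counterexample

Let $F_\ell$ have states $q_0,q_A,q_R$ and $\ell$ symbols. Set $\delta(q_0,\square)=q_A$, and $\delta(q_0,\sigma)=q_R$ for all other $\sigma$. This machine accepts only the empty string.

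**Theorem 2 (Any plasticity, any training time).** *Fix $b$ with $3-2\sqrt2<b\le0.18$, and let $\ell=\lceil(n/k)^b\rceil$. Under the standing assumptions, for every $\beta>0$ and $T$, the DPV network w.h.p. does not learn $F_\ell$. If $T\ln(1+\beta)\ge\sqrt{\ln n/(kp)}$, then w.h.p. it answers the empty string by firing exactly $S_{q_R}$.*

Here $|Q|^2|\Sigma|^2=O(n^{0.36})$. So, with training in rounds, DPV's Theorem 4 does not hold as stated. The failure includes the case $k=\sqrt n$.

### 2.3 Two arc areas

The *two-stage network* has areas $I,S,A,B$. The fibers $I\to A$, $S\to A$ and $A\to B$ have plasticity zero, and $B\to S$ has plasticity $\beta$. The areas fire in the cyclic order $S,A,B$, and training is otherwise unchanged. State and symbol assemblies are independent uniformly random $k$-sets. We allow partial machines, provided each state and symbol occurs in some transition.

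**Theorem 3 (Quadratic capacity).** *Let $c=10^{-4}$, and suppose that*
$$k=n^{o(1)},\qquad kp\ge\ln^4n,\qquad 12\sqrt{\tfrac{\ln n}{kp}}\le\beta T\le\frac1{\ln n}.$$
*The two-stage network learns w.h.p. any machine with at most $c(n/k)^2$ transitions and all in-degrees at most $cn/(k\ln n)$.*

The in-degree condition can be removed by routing transitions through *relay states*. The teacher replaces $q\xrightarrow{\sigma}q'$ by a transition on $\sigma$ to a relay, followed by a transition from the relay to $q'$ on a new *pause* symbol. At run time a pause follows every input symbol.

**Corollary 4 (Every machine).** *Any machine with $M$ transitions, presented through suitable relays, is learned w.h.p. in one round by a two-stage network with $n=O(\sqrt M\log^5M)$. The network takes six steps per input symbol.*

### 2.4 Optimality

**Theorem 5 (Counting bound).** *Fix a network of $\nu$ neurons in total, together with its areas, cap sizes, inhibition and tie-breaking rules, and distinct state and symbol assemblies. Suppose each transition must take $\tau$ steps. As the weights range over all real values, at most $(2M\nu^2+1)^{\tau\nu^2}$ transition functions on $M$ arcs can be realized. Realizing every machine therefore requires $\nu=\Omega\big(\sqrt{M/(\tau\log M)}\big)$.*

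## 3 Proofs

**Proof sketches.** Below the threshold, no neuron is a plausible winner for more than two arcs. An incumbent is reinforced through both its state and its symbol, so a neuron with two arcs elsewhere cannot gain on it.

Above the threshold, some neuron starts with polynomially many arcs. It may lose them, but only to neurons that are further ahead, so the leading weight grows in either case.

In the two-stage network, the first projection reduces pairwise overlaps to a constant. After the second, any $\ln n$ arcs behave almost independently.

**Notation.** Put
$$N=\frac nk,\quad\mu=kp,\quad g=1+\beta,\quad u=\sqrt{2\mu(1-p)\ln N},\quad\varepsilon=\frac u\mu,\quad\eta=\frac{\ln g}{\varepsilon}.$$
Then $u\to\infty$, $\varepsilon=\Theta(\sqrt{\ln n/\mu})\to0$ and $\varepsilon\le\sqrt{2\ln n/\mu}$. The upper bound on $\beta$ in Theorem 1 says that $\eta\to0$.

**Lemma 6 (Tails).** *Fix $z\ge0$ and $V>0$.*

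* *(a) If the $\xi_i$ are independent Bernoulli$(p)$ variables and the $\alpha_i$ are bounded with $\sum\alpha_i^2\le(V+o(1))k$, then $\Pr[\sum\alpha_i(\xi_i-p)\ge zu]\le N^{-z^2/V+o(1)}$.*
* *(b) For $V\in\{1,2\}$, $\Pr[\mathrm{Bin}(Vk,p)\ge V\mu+zu]=N^{-z^2/V+o(1)}$.*
* *(c) Within $O(u)$ of the mean, consecutive point probabilities of $\mathrm{Bin}(k,p)$ have ratio $1+O(\varepsilon)$.*

*Proof.* Part (a) is Bernstein's inequality with $u=o(\mu)$, and it gives the upper bound in (b). By Stirling's formula, each of the first $\lceil\sqrt\mu\rceil$ integers above $V\mu+zu$ has probability $\mu^{-1/2}N^{-z^2/V+o(1)}$. Summing gives the lower bound. The ratio in (c) is $(k-j)p/((j+1)(1-p))$ with $j=\mu+O(u)$. ∎

**Rows and columns.** States and symbols enter area $A$ of the DPV network symmetrically. Call the $s$ members of the smaller family *rows* and the other $\ell$ *columns*, so that an arc is a pair $(i,j)$.

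Let $v\in A$ have $\mu+ux_{vi}$ synapses from the assembly of row $i$ and $\mu+uy_{vj}$ from that of column $j$. All these variables are independent. Suppose $v$ has so far fired $r_{vi}$ times in row $i$ and $c_{vj}$ times in column $j$. Its input on $(i,j)$ is then the sum of a *row input* and a *column input*,
$$\mu+uX_{vi}:=(\mu+ux_{vi})g^{r_{vi}},\qquad\mu+uY_{vj}:=(\mu+uy_{vj})g^{c_{vj}}.$$
Its *score* is $X_{vi}+Y_{vj}$, and its *initial score* is $x_{vi}+y_{vj}$.

Fix a small $\gamma>0$. By Lemma 6 and Chernoff bounds, there is a constant $C$ such that w.h.p.:

* **(E1)** All $|x_{vi}|$ and $|y_{vj}|$ are at most $C$.
* **(E2)** On every arc, at least $k$ neurons have initial score at least $\sqrt2-\gamma/2$, and fewer than $k/4$ have initial score at least $\sqrt2+\gamma/4$.

We assume both from now on. Scores never decrease, and a firing on $(i,j)$ adds at least $\eta/2$ to $X_{vi}$. Since $g=e^{\varepsilon\eta}$,
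$$X_{vi}=x_{vi}+\eta r_{vi}+o(1)\quad\text{whenever }\eta r_{vi}=O(1),\tag{1}$$
and likewise for $Y$. Call $v$ a *candidate* for an arc if its initial score there is at least $\sqrt2-\gamma$.

Area $S$ is driven externally during training. Hence the caps of $A$, both in training and when an arc is tested, are independent of the fiber $A\to S$.

**Lemma 7 (Too little training).** *If some state has in-degree one and $\eta T\le1/2$, then w.h.p. the machine is not learned.*

*Proof.* Test the arc into that state. A given neuron of the target has w.h.p. at most $\mu+u/10$ synapses from the cap, each of weight at most $g^T\le e^{\varepsilon/2}$. Its input is thus at most $\mu+(0.6+o(1))u$. By Lemma 6(b), w.h.p. some neuron outside the target has at least $\mu+0.9u$ synapses from the cap. ∎

For the lower bounds, let $0\le a<1/8$ and $\gamma\le0.01$, and put
$$\rho=\sqrt{1+a},\qquad\sqrt b=\sqrt2-\rho+2\gamma,\qquad\ell=\lceil N^b\rceil,\qquad K=3C+3 .$$
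Note that $b>1/8$. We use two settings.

* **Setting I.** Here $k=n^{o(1)}$, $s=\max\{3,\lceil n^a\rceil\}$ and $h=1$. At least a third of the rows are declared *eligible* in advance. Also, $\gamma$ is so small that $11\gamma\le1/8-a$ and $\sqrt{1+b}+\sqrt a\le\sqrt2-3\gamma$. The latter is possible because $\sqrt{1+t}-\sqrt t$ is strictly decreasing.
* **Setting II.** Here $a=0$, there is a single eligible row and no other row, and $h=\lfloor k/2\rfloor$.

Let $P_i=\{v:x_{vi}\ge\rho-4\gamma\}$. In both settings, Lemma 6 and Chernoff bounds give w.h.p.:

* **(E3)** Every $|P_i|$ is at most $kN^{9\gamma}$, and some eligible row has $h$ neurons with $x_{vi}\ge\rho-\gamma$.

**Lemma 8 (Takeover).** *In either setting, suppose $\eta\to0$ and $\eta T>1/2$. There is an even $t_0=\Theta(1/\eta)$, with $t_0\le T/2$, such that w.h.p.:*

* *(a) Through round $t_0$, $Y_{vj}\le y_{vj}+\gamma/10$ for all $v,j$, and $X_{vi}\le x_{vi}+\gamma/10$ whenever $v\notin P_i$.*
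* *(b) After round $t_0/2$, some eligible row $i$ has $h$ neurons of $P_i$ with $X_{vi}\ge K$.*

*Proof.* The expected number of columns in which a given neuron has $y_{vj}\ge\sqrt b+\gamma$ is $N^{-\Omega(1)}$. So is the expected number of rows in which it has $x_{vi}\ge\sqrt a+\gamma$. By independence and a union bound, w.h.p. both numbers are at most a constant $D\ge1$ for every neuron.

If $v\notin P_i$ is a candidate for $(i,j)$, then $y_{vj}\ge\sqrt b+\gamma$. So $v$ is a candidate for at most $D$ arcs of row $i$.

Moreover, each neuron has at most $D$ rows $i$ in which it is a candidate or belongs to $P_i$. This is trivial in Setting II. In Setting I, w.h.p. all $y_{vj}\le\sqrt{1+b}+\gamma$, and then either condition forces $x_{vi}\ge\sqrt a+\gamma$.

Let $t_0=2\lfloor\gamma/(40D\eta)\rfloor$. We claim that through round $t_0$, only candidates and members of $P_i$ fire on $(i,j)$. While this holds, all $c_{vj}\le Dt_0$, and $r_{vi}\le Dt_0$ for $v\notin P_i$. This gives the bounds in (a), by (1). Every other neuron then has score at most $\sqrt2-\gamma+\gamma/5$ and loses by (E2). The claim and part (a) follow by induction on presentations.

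For (b), take the row $i$ from (E3). Call column $j$ *good* for $v$ if $y_{vj}\ge\sqrt b-\gamma/2$. Two more facts hold w.h.p.:

* Every neuron has at least $N^{\gamma/4}$ good columns, since $b-(\sqrt b-\gamma/2)^2>\gamma/3$.
* In every column, fewer than $k/4$ members of $P_i$ have $y_{vj}\ge\sqrt b-\gamma$, since $9\gamma<(\sqrt b-\gamma)^2$.

Let $z\ge\rho-\gamma$ be the $h$-th largest value of $X_{vi}$ at the start of a round $t\le t_0$, and call the top $h$ neurons *leaders*. By (a) they lie in $P_i$. On a good column, a leader has score at least
$$z+\sqrt b-\gamma/2\ \ge\ \sqrt2+\gamma/2 .$$

If every leader fires on all its good columns in this round, the $h$-th largest value rises by at least $\eta N^{\gamma/4}/2$.

Otherwise, on some good column, $k$ neurons match or beat a leader. Fewer than $k/4$ of them lie outside $P_i$, by (a) and (E2). Fewer than $k/4$ lie in $P_i$ and have $y_{vj}\ge\sqrt b-\gamma$. The rest number more than $k/2\ge h$. They have $Y_{vj}\le\sqrt b-0.9\gamma$, and hence $X_{vi}\ge z+0.4\gamma$.

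So the $h$-th largest value rises by at least $\min\{\eta N^{\gamma/4}/2,\ 0.4\gamma\}$ per round. It reaches $K$ within $o(1/\eta)$ rounds. ∎

### Proof of Theorem 1, part 1

Here $N=n^{1-o(1)}$. The hypothesis gives $a<1/8$ and $b<(\sqrt2-\sqrt{1+a})^2<0.172$. It also gives
$$3a+b<3+4a-2\sqrt{2+2a}<1/2,$$
since the middle expression is increasing in $a$ and equals $1/2$ at $a=1/8$. Take $\gamma$ sufficiently small.

**Every neuron is a candidate for at most two arcs.** By Lemma 6(a), the probability of being a candidate for all arcs of a given pattern is at most $n^{-\kappa+O(\gamma)}$, with $\kappa$ as follows.

| Pattern | $\kappa$ | Reason |
|---|---|---|
| two arcs sharing no row or column | $2$ | independence |
| two arcs in one row or column | $4/3$ | add the scores, $V=6$ |
| three arcs in one column | $3/2$ | add the scores, $V=12$ |

W.h.p. the first and third patterns never occur, because $1+2a+2b<2$ and $1+3a+b<3/2$.

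Three arcs in one row need more care. W.h.p. all $x_{vi}\le\sqrt{1+a}+\gamma$. Split this range into $(-\infty,0]$, treated as $x=0$, and intervals of length $\gamma$. The probability that $x_{vi}$ lies in the interval at $x$ and that $v$ is a candidate for three given arcs of row $i$ is at most $n^{-\phi(x)+O(\gamma)}$, where
$$\phi(x)=x^2+3(\sqrt2-x)^2 .$$
This function decreases on $[0,\sqrt{9/8}]$, and $1+a<9/8$. The expected number of such triples is therefore at most
$$n^{1+a+3b-\phi(\sqrt{1+a})+O(\gamma)}=n^{3\left(b-(\sqrt2-\sqrt{1+a})^2\right)+O(\gamma)}=o(1).$$
Three arcs that pairwise share a row or column lie in a single row or column. This proves the claim.

Call a candidate *private* if it is a candidate for only one arc. By the table, a given neuron is a nonprivate candidate for a given arc with probability at most $n^{-1.15}$. So w.h.p. every arc has at most $10$ nonprivate candidates.

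**Only candidates fire.** Treat the test as round $T+1$, and note that $\eta T=O(1)$. Each presentation multiplies its winners' inputs on that arc by $g$. In round $t$, the $k$-th largest input on an arc is thus at least $g^{t-1}(2\mu+(\sqrt2-\gamma/2)u)$. So the $k$-th largest score is at least
$$\sqrt2-\gamma/2+2\eta(t-1).$$
Suppose only candidates have fired so far, and $v$ is not a candidate for $(i,j)$. Each of its at most two arcs shares at most one coordinate with $(i,j)$, so $r_{vi}+c_{vj}\le2t$. By (1), its score is at most $\sqrt2-\gamma+2\eta t+o(1)$. Since $\eta\to0$, it loses.

**Recall.** Fix an arc, and let $W_t$ be its set of private winners in round $t$. Then $|W_t|\ge k-10$. Suppose $v,w$ are private candidates with $v\in W_t$ and $w\notin W_t$. From then on $v$ has strictly larger input than $w$, because $v$ fires whenever $w$ does. The sets $W_1,\dots,W_{T+1}$ therefore form a chain under inclusion.

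So at least $k-10$ neurons of the test cap fired on this arc in all $T$ rounds and on no other arc. Their synapses have weight $g^T\ge1+8\varepsilon$ into the target and weight $1$ elsewhere. The other neurons of the cap have outgoing weights at most $g^{2T}\le2$.

W.h.p. every neuron of $S$ has $\mu\pm2u$ synapses from every test cap. Target neurons then receive at least $(1+8\varepsilon)(\mu-2u-10)=\mu+(6-o(1))u$. All others receive at most $\mu+2u+10$. ∎

### Proof of Theorem 1, part 2

The hypothesis forces $b>1/8$. By decreasing $a$ and $b$, we may assume that we are in Setting I.

**The machines.** In both cases below, $\delta(q_0,\square)=q_A$ and $\delta(q_i,\square)=q_R$ for $i\ne0$.

* *Rows are states.* Every symbol other than $\square$ sends $q_i$ to $q_{i+1\bmod s}$. All rows are eligible.
* *Rows are symbols.* One symbol sends $q_i$ to $q_{i+1\bmod\ell}$. Each of the remaining $s-2$ symbols other than $\square$ sends $q_0$ to $q_1$ and all other nonterminal states to $q_0$. These $s-2$ rows are eligible.

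In an eligible row, all arcs but one lead to a *common* state. The *exceptional* arc leads to a different state, of in-degree at most $s$. Since $q_A$ has in-degree one, Lemma 7 lets us assume $\eta T>1/2$.

**A hub appears.** Take the row $i$ given by Lemma 8. In rounds $t_0/2+1,\dots,t_0$, some member of $P_i$ has score at least $K-C$ on every arc of row $i$. Neurons outside $P_i$ have score at most $2C+1$. Each of these presentations therefore fires a member of $P_i$. So some neuron has
$$r_{vi}\ge\frac{\ell t_0}{2|P_i|}\ge\Lambda t_0,\qquad\text{where }\Lambda:=sn^\gamma\le\ell/2 .$$
Here we used (E3) and $11\gamma\le1/8-a$. Also $t_0\ln g=\Theta(\varepsilon)=n^{-o(1)}$, so
$$g^{(\Lambda-2s)t}\ge\exp(n^{\gamma/2})\qquad\text{for all }t\ge t_0.\tag{2}$$

**The largest weight keeps growing.** Let $R$ be the largest row input in row $i$, and let $R'$ be the largest column input anywhere. We claim that $R\ge\frac\mu2g^{\Lambda t}$ after every round $t\ge t_0$. We have just shown this for $t=t_0$.

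Suppose it holds for $t$. Throughout round $t+1$ we have $R'\le2\mu g^{s(t+1)}\le2\mu g^{2st}$. By (2) and $\beta\ge n^{-O(1)}$, this gives $R'\le\beta R/4$. On any arc of row $i$, the top scorer has row input at least $R-R'$, and it fires. Each such presentation thus multiplies $R$ by at least $(1-\beta/4)(1+\beta)\ge g^{1/2}$. The whole round multiplies $R$ by at least $g^{\ell/2}\ge g^\Lambda$, which proves the claim.

**Recall fails.** Test the exceptional arc of row $i$. By the same estimate, its top scorer $w$ has row input at least $R/2$. Hence $g^{r_{wi}}\ge g^{\Lambda T}/8$.

All but at most $T$ of these firings were followed by the common state. So the synapses from $w$ into that state's assembly have weight at least $g^{(\Lambda-1)T}/8$. At least one such synapse exists w.h.p., since $(1-p)^k=n^{-\omega(1)}$.

Every neuron of the correct target receives at most $kg^{sT}$, which is smaller by (2). The cap in $S$ is therefore not the correct target. ∎

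### Proof of Theorem 2

We are in Setting II, and we drop the row index. By Lemma 7 we may assume $\eta T>1/2$; the hypothesis of the second assertion also implies this. We show that the test of $\square$ evokes $S_{q_R}$.

The first step is to show that w.h.p., at some time in the first half of training, there are sets $H\subseteq P$ with
$$|H|\ge k/5,\quad|P|=o(k\ell),\quad X_v\ge K\ \ (v\in H),\quad X_w,Y_{wj}\le C+1\ \ (w\notin P,\text{ all }j).\tag{3}$$
Passing to subsequences, we may assume that $\eta\to0$ or that $\eta\ge\eta_0$ for a constant $\eta_0>0$. In the first case, (3) follows from Lemma 8 and (E3).

**Fast plasticity.** Suppose $\eta\ge\eta_0$. Number the columns in the order of round one, and consider the presentations $m$ with
$$N^{(\sqrt b-\gamma/3)^2}\le m\le\ell/\ln n .$$
By Lemma 6(c), consecutive tail probabilities in the relevant range differ by a factor of at most $2$. So there is a level $z_m$ with
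$$\frac1{40m}\le\Pr[y_{vm}\ge z_m]\le\frac1{20m}.$$
By Lemma 6(b), $z_m\ge\sqrt b-\gamma/2$.

The variables $y_{vm}$ are independent of the history before presentation $m$, and at most $km$ neurons have fired by then. So w.h.p., for every such $m$, fewer than $k/4$ previously fired neurons have $y_{vm}\ge z_m$.

Let $v$ be one of the $h$ neurons with the largest current $X$, so that $X_v\ge1-\gamma$ by (E3). If $y_{vm}\ge z_m$, its score is at least $\sqrt2+\gamma/2$. A neuron that matches or beats it is of one of three kinds:

* It has never fired. There are fewer than $k/4$ of these, by (E2).
* It has fired and has $y_{wm}\ge z_m$. There are fewer than $k/4$ of these.
* It has $X_w>X_v$. There are fewer than $h$ of these.

So $v$ fires.

Before presentation $m$, mark the lowest $\lceil k/4\rceil$ of the top $h$ neurons. Count a *success* for each marked neuron with $y_{vm}\ge z_m$. The total is distributed as a sum of independent Bernoulli variables, with mean at least $\sum_mk/(160m)=\Omega(k\ln N)$. It is therefore $\Omega(k\ln N)$ w.h.p.

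Let $\Phi$ be the sum of $\min\{X_v,K+1\}$ over the top $h$ neurons. It is nondecreasing and lies in $[0,k(K+1)]$. While fewer than $k/5$ neurons have $X_v\ge K$, all marked neurons have $X_v<K$. Each success then raises $\Phi$ by at least $\min\{\eta_0/2,1\}$. This can last for only $O(k)$ successes. So (3) holds after presentation $\lfloor\ell/\ln n\rfloor$, with $P$ the set of neurons that have fired.

**The lead is permanent.** Let $v\in H$ and $w\notin P$. We claim that from the time of (3) on, $v$ fires whenever $w$ does.

Suppose this has held so far. Say $w$ has since fired $f$ times, $f_j\le f$ of them on column $j$. Then $v$ has fired on all those occasions too. Using the values of $X$ and $Y$ at the time of (3), the input of $v$ on column $j$ exceeds that of $w$ by at least
$$ug^{f}(X_v-X_w)+ug^{f_j}(Y_{vj}-Y_{wj})\ \ge\ ug^f\big[(K-C-1)-(2C+1)\big]>0 .$$
The claim follows by induction.

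Every later presentation thus fires at least $k/5$ members of $P$. So $P$ accounts for at least $k\ell T/10$ firings. Put $J=50(C+1)$. Members of $P$ with $r_v<2JT$ account for $o(k\ell T)$ firings, and no neuron fires more than $\ell T$ times. At least $k/11$ neurons therefore end with $r_v\ge2JT$.

**The wrong state fires.** Let $G=g^T\ge1+\varepsilon/2$. In the test of $\square$, a neuron with $r_v\ge2JT$ has input at least $(\mu-Cu)(G^{2J}+1)$. A neuron with $r_v<JT$ has input at most $(\mu+Cu)(G^J+G)\le(\mu+Cu)(G^{J+1}+1)$. The former is larger, because
$$\frac{G^{2J}+1}{G^{J+1}+1}\ge\frac{G^{J-1}+1}2\ge1+\frac{(J-1)\varepsilon}4>\frac{1+C\varepsilon}{1-C\varepsilon}.$$
So the test cap contains at least $k/11$ neurons with $r_v\ge JT$. Their synapses into $S_{q_R}$ have weight at least $G^{J-1}$.

W.h.p. every neuron of $S$ has at least $\mu/12$ synapses from these neurons. It also has $\mu\pm Cu$ synapses from the whole cap, if $C$ was chosen large enough. Each neuron of $S_{q_R}$ then receives at least
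$$\mu-Cu+(J-1)\mu(G-1)/12 .$$
Every other neuron receives at most $(\mu+Cu)G\le\mu+Cu+2\mu(G-1)$. Since $u\le2\mu(G-1)$ and $(J-1)/12>4C+2$, the cap is exactly $S_{q_R}$. ∎

### Proof of Theorem 3

The caps $A_e$ and $B_e$ evoked by an arc $e$ do not change during training. We use Chernoff's bound in the following form: a sum of independent variables in $[0,d]$ is at least $t$ with probability at most $2^{-t/d}$, provided $t$ is at least six times its mean.

**The first projection.** There are at most $n^2$ arcs, states and symbols. W.h.p. any two designated assemblies share at most $10$ neurons. Distinct arcs then share at most $k+10$ of their $2k$ input neurons.

Take $\gamma=0.01$. As in (E2), w.h.p. every neuron of every $A_e$ has input at least $2\mu+(\sqrt2-\gamma/2)u$. By Lemma 6(a) with $V=6$, a neuron reaches this level on two given arcs with probability at most $n^{-1.3}$. Twenty neurons do so with probability at most $n^{-6}$. Hence w.h.p.
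$$|A_e\cap A_f|\le20\qquad\text{for all }e\ne f .$$

For $w\in S$, let $E_w$ be the set of arcs whose target assembly contains $w$. Then $|E_w|$ is a sum of independent terms, one per state, each at most $cn/(k\ln n)$. Its mean is at most $cn/k$. So w.h.p. $|E_w|\le6cn/k$ for all $w$.

Now fix the assemblies and the fibers into $A$, and suppose these bounds hold.

**The second projection.** Let $\theta$ be the largest integer with $\Pr[\mathrm{Bin}(k,p)\ge\theta]\ge2k/n$. By Lemma 6(b), $\theta=\mu+(1+o(1))u$. Let $B_e^+$ be the set of neurons of $B$ with at least $\theta$ synapses from $A_e$. W.h.p. every $|B_e^+|\ge k$, and then $B_e\subseteq B_e^+$.

Let $L=\lceil\ln n\rceil$. Since $\mu\ge\ln^4n$, we have $L\varepsilon\to0$. By Lemma 6(c), a shift by $20L+1$ changes the point probabilities between $\theta-20L$ and $\mu+2u$ by a factor $1+o(1)$. The mass above $\mu+2u$ is $o(k/n)$. Therefore
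$$\Pr[\mathrm{Bin}(k,p)\ge\theta-20L]\le(1+o(1))\Pr[\mathrm{Bin}(k,p)\ge\theta+1]+o(k/n)\le3k/n .$$

Given $j\le L$ distinct arcs, delete from each cap $A_e$ the neurons it shares with the others. The remaining sets are disjoint, and each has lost at most $20L$ neurons. A member of $B_e^+$ has at least $\theta-20L$ synapses from what remains of $A_e$. By independence,
$$\Pr[v\in B_{e_1}^+\cap\dots\cap B_{e_j}^+]\le(3k/n)^j.\tag{4}$$

**Interference.** Let $m_{vw}$ count the arcs $f\in E_w$ with $v\in B_f^+$. By (4),
$$\Pr[m_{vw}\ge L]\le(18c)^L/L!=n^{-\omega(1)} .$$
So w.h.p. all $m_{vw}\le\ln n$. As $\beta T\le1/\ln n$, a synapse $v\to w$ then has weight at most $e^{\beta Tm_{vw}}\le1+2\beta Tm_{vw}$.

Fix an arc $e$ and a neuron $w$ outside its target, so that $e\notin E_w$. The variables
$$Z_v=\mathbf 1[v\in B_e^+]\cdot\mathbf 1[v\to w]\cdot\min\{m_{vw},\ln n\},\qquad v\in B,$$
are independent. By (4) with $j=2$, their sum has mean at most $np|E_w|(3k/n)^2\le54c\mu$. It exceeds $\mu/8$ with probability at most $2^{-\mu/(8\ln n)}=n^{-\omega(1)}$. So w.h.p. the sum is at most $\mu/8$ for all such $e$ and $w$.

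**Recall.** The caps $B_e$ are independent of the fiber $B\to S$. By Lemma 6(a) and a union bound over at most $n^3$ pairs, w.h.p. every neuron of $S$ has $\mu\pm2u$ synapses from every $B_e$.

A target neuron receives at least $(\mu-2u)(1+\beta T)$. Any other neuron receives at most $\mu+2u+\beta T\mu/4$. Since $\beta T\ge8\varepsilon$, the difference is at least $(2-o(1))u>0$. ∎

### Proof of Corollary 4

Let $d=\lceil\sqrt M\rceil$. Split the arcs entering each state into at most $d$ nonempty groups, each of size at most $d$. Give each group its own relay, whose only outgoing transition is on the pause symbol. The resulting partial machine has at most $2M$ transitions, and its in-degrees are at most $d$.

Apply Theorem 3 with $p=1/2$, $k=\lceil2\ln^4n\rceil$, $\beta=1/\ln n$, $T=1$, and $n$ a sufficiently large constant multiple of $\sqrt M\ln^5M$. Each of the two transitions takes three steps. ∎

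### Proof of Theorem 5

Let $f(m,W)$ be the largest number of sign patterns in $\{-,0,+\}^m$ attained by $m$ affine forms on $\mathbb R^W$. Adding one form at a time gives $f(m,W)\le f(m-1,W)+2f(m-1,W-1)$. By induction, $f(m,W)\le(2m+1)^W$.

There are at most $\nu^2$ weights, counting absent synapses as weight zero. Consider the weight vectors that give the same firings, on all $M$ arcs, up to some step. For these vectors the next firings are determined by at most $M\nu^2$ comparisons of inputs, each a fixed linear form in the weights. Each step thus multiplies the number of classes by at most $(2M\nu^2+1)^{\nu^2}$. This proves the first assertion. The second follows because there are at least $2^M$ transition functions. ∎

## 4 Discussion

The DPV network fails long before it runs out of synapses. Its limit is set by the few neurons best connected to a single state or symbol, and multiplicative plasticity amplifies their influence. Separating the formation of arc assemblies from the learning of their targets, and balancing in-degrees with relays, takes the requirement for a binary alphabet from about $|Q|^{5.83}$ neurons to about $|Q|^{1/2}$.

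These results are asymptotic, and we report no simulations. They do not conflict with DPV's experiments on small machines, or with their conclusion that a fixed machine can be learned in a large enough area.

Three questions remain open. We have not determined the two-parameter threshold for fast plasticity or polynomially large caps, where Theorem 2 gives only a bound for three-state machines. We have not analyzed homeostasis or saturating synapses, either of which might restrain hubs. Finally, our construction sets the plasticity of three fibers to zero, and we do not know whether a constant number of areas with one common plasticity can reach the exponent $1/2$.
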